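# Deterministic Resource-Aware Distributed Submodular Maximization in Θ(log\* n) Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of communication rounds needed for deterministic resource-aware coordination grows with the size of the team. Each of $n$ agents selects one of at most $m$ actions to maximize a monotone, 2nd-order submodular function, and hears only its in-neighbors in an arbitrary directed network. The Resource-Aware distributed Greedy (RAG) of Xu and Tzoumas attains $\frac12(\mathrm{OPT}-C)$ in up to $2n-2$ rounds, where $C$ measures the agents' overlap with their non-neighbors. We attain this value, up to $\epsilon\,\mathrm{OPT}$, in $\log^* n+\mathrm{poly}(m/\epsilon)$ rounds. We also attain $(1-1/e-\epsilon)\mathrm{OPT}-4C$ in $2\log^* n+\mathrm{poly}(m/\epsilon)$ rounds. Both algorithms are deterministic and send at most one action per message. For fixed $m$ and $\epsilon$, each agent makes polylogarithmically many function evaluations, whatever its degree. We prove that $\Omega(m+\log^* n)$ rounds are necessary, and that no guarantee of this form is possible without 2nd-order submodularity.

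## I. Introduction

Large robot teams must repeatedly divide sensing work among their members. Examples are:

- *Image covering:* choosing viewpoints whose images jointly cover a region.
- *Area monitoring:* choosing positions that maximize the expected number of detected events.

Such tasks ask the robots to solve

$$\max_{s_i\in V_i,\ i=1,\dots,n} f(\{s_1,\dots,s_n\}),\tag{1}$$

where $V_i$ is robot $i$'s action set and $f$ has diminishing returns. The problem is solved at every planning step, so the number of communication rounds limits how fast the team can react.

Xu and Tzoumas [1] asked for algorithms that use few evaluations, few rounds and short messages, on any network. For 2nd-order submodular $f$, their algorithm RAG guarantees $\frac12(\mathrm{OPT}-C)$ on every run. Here $C$ is the total *Centralization Of Information among non-Neighbors* (COIN). They regard its linear number of rounds as near-minimal, because information needs that long to cross a line network. We show that the true dependence on $n$ is the iterated logarithm $\log^* n$, even when degrees are unbounded.

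**Related Work.** The sequential greedy has ratio $1/2$ [3]. The best polynomial-time ratio is $1-1/e$ unless P = NP, already for coverage [4], [5]. The greedy degrades when agents ignore one another [6], and a fixed schedule of $q$ simultaneous batches has ratio about $q/n$ [7]. The journal version of RAG also has linear decision time [2].

Other methods use randomness. Corah and Michael [8] use random batches and lose a $1/q$ share of the total pairwise redundancy. Consensus methods [9] sample gradients, and online methods [10] sample actions. Low-adaptivity methods [11], [12] take polylogarithmically many rounds, with a central coordinator and with sampling or a multilinear-extension oracle.

On undirected networks, the greedy can be scheduled deterministically by a proper coloring [13], at a cost polynomial in the maximum degree. With unbounded messages, network decomposition [17] gives polylogarithmically many rounds.

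The closest work to ours is by Kawarabayashi and Schwartzman [15]. They use a weighted form of Kuhn's defective coloring [14] to approximate Max-Cut and related problems in $O(\log^* n)$ rounds. Faour et al. [16] develop this idea into a general rounding method. Both need an objective, or an estimator of it, that is a sum of pairwise terms of controlled total weight. In (1) we have only an oracle, and the pairwise redundancies can sum to $\Theta(n^2)\,\mathrm{OPT}$.

**Contributions.**

**1. A coloring for submodular overlap.** In $\log^* n+O(1)$ rounds, the team splits into $\mathrm{poly}(m/\epsilon)$ classes. Each class can then decide simultaneously, almost as if it were one agent, whatever the other agents choose (Theorem 1).

**2. Deterministic algorithms.** We recover RAG's guarantee, and reach the coefficient $1-1/e$, in $O(\log^* n)$ rounds for fixed $m$ and $\epsilon$ (Theorem 2).

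**3. Lower bounds.** The dependence on $n$ is optimal, and at least linear dependence on $m$ is unavoidable (Theorem 3). COIN guarantees do not extend to all submodular functions (Proposition 4).

## II. Distributed Submodular Maximization: A Deterministic Perspective

We use the notation:

- $N=\{1,\dots,n\}$, with $n\ge2$, is the set of agents, named by their identifiers.
- $N_i^-$ is the set of in-neighbors of $i$. Also, $N_i^c=N\setminus(N_i^-\cup\{i\})$ and $N_i^<=\{j\in N_i^-:j<i\}$.
- The action sets $V_i$ are disjoint, with $1\le|V_i|\le m$. We write $V_T=\bigcup_{j\in T}V_j$ and $V=V_N$.
- A set is *feasible* if it has at most one action per agent. $\mathrm{OPT}$ is the optimal value of (1).
- $f(X\mid Y)=f(X\cup Y)-f(Y)$, and logarithms are in base 2.

**Objective Function.** The function $f:2^V\to\mathbb R$ is normalized, non-decreasing and submodular. Its *overlap*

$$I(X;X'\mid Y)=f(X\mid Y)-f(X\mid Y\cup X')$$

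is therefore non-negative, symmetric in $X$ and $X'$, and non-decreasing in each of them.

**Definition 1 (2nd-order Submodularity).** $f$ is *2nd-order submodular* if $Y\mapsto f(a\mid Y)$ is supermodular for every $a\in V$.

This is equivalent to the definition in [1], and it holds for coverage functions. We assume it everywhere except in Proposition 4. By the chain rule, $Y\mapsto f(X\mid Y)$ is non-increasing and supermodular for every $X$. Hence $I(X;X'\mid Y)$ is non-increasing in $Y$ and submodular in $X'$.

**Definition 2 (COIN [1]).** For $a\in V_i$, let $\omega_a(Y)=I(a;Y\cap V_{N_i^c}\mid\emptyset)$. Then $\mathrm{coin}_i$ is the maximum of $\omega_a(Y)$ over $a\in V_i$ and feasible $Y$. We set $C=\sum_i\mathrm{coin}_i$.

**Assumption 1 (Communication).** The network is fixed and synchronous, and may be directed or disconnected. Agents know $n$, $m$, $\epsilon\in(0,1)$, and their own and their in-neighbors' identifiers. In a round, each agent broadcasts to its out-neighbors at most one of its own actions and $O(\log(n/\epsilon))$ bits.

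**Assumption 2 (Evaluation).** Agent $i$ accesses $f$ only by evaluating $f(a\mid Y)$, where $a\in V_i$ and $Y$ consists of its own actions and actions it has received.

The set $Y$ may contain several actions of one agent. Continuous methods [4], [9] make such evaluations, whereas RAG does not need them.

**Problem 1.** Under Assumptions 1 and 2, solve (1) approximately, without randomness, in as few rounds as possible.

## III. Cautious Distributed Greedy (CDG) Algorithm

The agents first broadcast their actions, in $m$ rounds. They then color themselves and decide color by color. The parameters are

$$\ell=\lceil 20/\epsilon\rceil,\qquad t=\frac1{\ell^2m},\qquad \delta=\frac1{\ell m^2},\qquad p=\frac{\delta t^2}{6}.$$

### A. Coloring

For $T,B\subseteq N$, define

$$U_i(T)=f(V_i\mid V_{T\cap N_i^<}),\qquad \partial_i(T\mid B)=U_i(B)-U_i(B\cup T).$$

Agent $i$ computes $U_i(T)$ with at most $m$ evaluations. The function $U_i$ is non-negative, non-increasing and supermodular. Thus $\partial_i(T\mid B)$ is non-decreasing and subadditive in $T$, and non-increasing in $B$.

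**Hash Families.** Let $d\ge1$, and let $M\ge2$ be a power of two. Let $\mathbb F$ be the field whose order is the least power of two that is at least $Md$. View a $d$-bit string $x$ as a polynomial over $\mathbb F$ of degree less than $d$. For a seed $z=(u,v)\in\mathbb F^2$, let $\chi_z(x)$ be the first $\log M$ bits of $v\cdot x(u)$.

Two distinct strings collide on at most a fraction $d/|\mathbb F|+1/M\le 2/M$ of the seeds. The number of seeds is a power of two and is at most $4M^2d^2$.

**Stages.** Let $d_1=\lceil\log n\rceil$, and let $M_0$ be the least power of two that is at least $32/(\delta p^2)$. Let $\chi^0$ be the family for $(d_1,M_0)$, with $L_0$ seeds. For $s\ge1$, define:

- $\theta_s=\delta/(2M_0d_s)$;
- $M_s$, the least power of two that is at least $\theta_s^{-2}$;
- $\chi^s$, the family for $(d_s,M_s)$, with $L_s$ seeds;
- $d_{s+1}=\log(L_sM_s)$.

With $b=5+6\log(2M_0/\delta)$, these definitions give

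$$d_{s+1}\le b+8\log d_s.\tag{2}$$

Stages $s=1,2,\dots$ run as long as $d_s\ge4b+256$. By (2), each stage at least halves $d_s$. Summing over the stages that run,

$$\sum_s\theta_s\le\frac{\delta}{2M_0}.\tag{3}$$

Let $L$ be the largest seed count among the families used. We index the seeds of $\chi^s$ by $y\in\mathbb Z_L$, reduced modulo $L_s$. A uniform $y$ then gives a uniform seed, and $\mathbb E_y$ denotes the average over $y$.

> **Algorithm 1 (COLOR), at agent $i$.**
>
> 1. Let $c_i$ be $i$'s identifier, encoded in $d_1$ bits.
> 2. For each $y$, set $B^y=\{j\in N_i^<:\chi^0_y(c_j)=\chi^0_y(c_i)\}$. Fix $\rho_i=\mathbb E_yU_i(B^y)$.
> 3. In each stage $s$:
>    - (a) For each $z\in\mathbb Z_L$, set $K^z=\{j\in N_i^<:c_j\ne c_i,\ \chi^s_z(c_j)=\chi^s_z(c_i)\}$.
>    - (b) While some $\sigma\in\mathbb Z_L$ has $\mathbb E_y\partial_i(K^{y+\sigma}\mid B^y)>\theta_s\rho_i$, set $B^y\leftarrow B^y\cup K^{y+\sigma}$ for all $y$.
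>    - (c) Choose $z$ minimizing $\mathbb E_y\partial_i(K^z\mid B^y)$. Set $c_i\leftarrow(z\bmod L_s,\ \chi^s_z(c_i))$ and broadcast it.

The outer loop is the color reduction of [13], [14]. The sets $B^y$ are the new ingredient. They absorb the overlap that $i$ shares with many agents, while each agent belongs to few of them.

### B. Action Selection

A *class* $\Gamma$ is the set of agents of one color. A *sweep* gives each color one round, in increasing order, in which its agents decide and broadcast simultaneously.

Let $Q_i=\{j\in N_i^<:c_j=c_i\}$. For $a\in V_i$, define the *local gain* and the *cautious gain* by

$$f_i(a\mid Y)=f(a\mid Y\setminus V_{N_i^c}),\qquad g_i(a\mid Y)=f_i(a\mid Y\cup V_{Q_i}).$$

Thus a cautious agent plans as if every agent in $Q_i$ executed all its actions. Both gains are non-increasing in $Y$.

> **Algorithm 2 (CDG).** Run COLOR. In one sweep, each agent $i$ selects an action maximizing $g_i(a\mid S)$, where $S$ holds the selections of the earlier classes.

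The second algorithm refers to random sets. No coin is ever tossed: agents compute the expectations by enumeration.

> **Algorithm 3 (CDG+).**
>
> **Phase 1.** Run COLOR. For $r,k\in\{1,\dots,\ell\}$, start with an empty bundle $G_{r,k}$ and an independent Bernoulli$(1/\ell)$ variable $\xi_{r,k}$. Let $Y$ denote the union of the current bundles with $\xi_{r,k}=1$. In sweep $r=1,\dots,\ell$, agent $i$ chooses $(a,k)$ maximizing $\mathbb E\,g_i(a\mid Y\cup G_{r,k})$ and adds $a$ to $G_{r,k}$.
>
> **Phase 2.** Each agent keeps only the actions it chose in Phase 1. Run COLOR on this reduced instance, with $m$ replaced by $\ell$ in all parameters. Let $P$ contain each $V_\Gamma$ independently with probability $t$. In one sweep, agent $i$ selects $s_i$ maximizing $\mathbb E\,g_i(a\mid H\cup P)$. Here $H$ consists of the selections of earlier classes and the part of $Y$ belonging to later classes. Let $S=\{s_1,\dots,s_n\}$.
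>
> **Phase 3.** Set $\pi_i=f_i(s_i\mid\{s_j:j<i\})$ and $A=\emptyset$. In one sweep, agent $i$ finds $a_i$ maximizing $g_i(a\mid S\cup A)$. If this gain exceeds $\ell\pi_i$, it adds $a_i$ to $A$ and outputs $a_i$. Otherwise it outputs $s_i$.

Every gain depends only on $i$ and its in-neighbors, so all steps are local. The bundles, and their decoupling in the analysis, follow Buchbinder and Feldman [18]. The replacement rule in Phase 3 is of the kind used in streaming algorithms [19].

## IV. Computation, Communication, and Memory Requirements of CDG

**Proposition 1 (Computation Requirements).** *Each agent makes $\mathrm{poly}(m/\epsilon,\log n)$ evaluations in CDG. It makes $\mathrm{poly}(m/\epsilon,\log n)+m\,2^{\mathrm{poly}(1/\epsilon)}$ evaluations in CDG+.*

*Proof.* The quantity $\mathbb E_yU_i(B^y)$ stays in $[0,\rho_i]$, and each update in step 3(b) lowers it by more than $\theta_s\rho_i$. So stage $s$ has at most $1/\theta_s$ updates. Each test needs $O(L^2)$ values of $U_i$, and $L=\mathrm{poly}(m/\epsilon,\log n)$.

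The final colors have fewer than $4b+256$ bits, so there are $\mathrm{poly}(m/\epsilon)$ of them. In the reduced instance there are $\mathrm{poly}(1/\epsilon)$. Each expectation in CDG+ therefore involves $\mathrm{poly}(1/\epsilon)$ binary variables. ∎

**Proposition 2 (Communication Requirements).** *CDG takes at most $\log^* n+\mathrm{poly}(m/\epsilon)$ rounds. CDG+ takes at most $2\log^* n+\mathrm{poly}(m/\epsilon)$.*

*Proof.* If stage $s+1$ runs, then $b\le d_{s+1}/4$, and (2) gives $256\le d_{s+1}\le11\log d_s$. So COLOR has at most $\log^* n+O(1)$ stages, of one round each. There are at most $\ell+2$ sweeps, of $\mathrm{poly}(m/\epsilon)$ rounds each. ∎

**Proposition 3 (Memory Requirements).** *Every message satisfies Assumption 1.*

*Proof.* A message is a color of at most $\lceil\log n\rceil$ bits, or an action with an optional label $k\le\ell$. ∎

On board, agent $i$ stores $(1+|N_i^-|)\,\mathrm{poly}(m/\epsilon,\log n)$ actions and numbers.

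**Remark 1 (vs. State of the Art).** The table compares the algorithms for fixed $m$ and $\epsilon$. In it, $w$ is the total pairwise redundancy.

| Method | Deterministic | Network | Rounds | Guarantee |
|---|---|---|---|---|
| Corah and Michael [8] | no | complete | $q$ | $\frac12(\mathrm{OPT}-w/q)$ |
| RAG [1] | yes | any | $\le2n-2$ | $\frac12(\mathrm{OPT}-C)$ |
| CDG | yes | any | $\log^* n+O(1)$ | $\frac12(\mathrm{OPT}-C)-\epsilon\,\mathrm{OPT}$ |
| CDG+ | yes | any | $2\log^* n+O(1)$ | $(1-1/e-\epsilon)\mathrm{OPT}-4C$ |

Our constants are very large and have not been optimized, so the comparison is asymptotic.

## V. Approximation Guarantees of CDG: Classes as Single Agents

We use the additional notation

$$\zeta=\frac{\mathrm{OPT}+C}{\ell},\qquad W=m\,\mathrm{OPT}+m^2C,$$

so that $\delta W\le\zeta$. Also, $R_u\subseteq N$ contains each agent independently with probability $u$, and $R=R_p$. These sets appear only in the analysis and are independent of all other random sets.

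### A. Cost of Local Information

**Lemma 1 (Non-Neighbors).** *For $a\in V_i$ and $Y\subseteq V$,*

$$f(a\mid Y)\le f_i(a\mid Y)\le f(a\mid Y)+\omega_a(Y).$$

*Moreover, $\omega_a(Y)\le m\,\mathrm{coin}_i$. If $Y$ is random and $\mathbb E|Y\cap V_j|\le\mu$ for all $j$, then $\mathbb E\,\omega_a(Y)\le(1+\mu)\,\mathrm{coin}_i$.*

*Proof.* As in [1], we have $f_i(a\mid Y)-f(a\mid Y)=I(a;Y\cap V_{N_i^c}\mid Y\setminus V_{N_i^c})$, which lies in $[0,\omega_a(Y)]$.

The function $\omega_a$ is normalized, non-decreasing and submodular. Every $Y$ is a union of $m$ feasible sets, which gives the second claim.

For the last claim, build a feasible set $Z$ by running the sequential greedy on $\omega_a$. Let $\gamma_j$ be the gain at agent $j$. Every action of $j$ has marginal gain at most $\gamma_j$ over $Z$. Hence $\mathbb E\,\omega_a(Y)\le\omega_a(Z)+\mu\sum_j\gamma_j=(1+\mu)\omega_a(Z)$. ∎

We record two consequences. First, the chain rule and Lemma 1 give $U_i(T)\le f(V_i\mid V_{\{j\in T:j<i\}})+m^2\mathrm{coin}_i$. Telescoping, and using $f(V)\le m\,\mathrm{OPT}$,

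$$\sum_{i\in T}U_i(T)\le W\qquad\text{for every }T\subseteq N.\tag{4}$$

Second, let $A$ be a feasible set of actions from a single class, with $a_i$ the action of agent $i$. Then, for every $Y$,

$$f(A\mid Y)\ge\sum_{a_i\in A}\big[g_i(a_i\mid Y)-\omega_{a_i}(Y\cup A)\big].\tag{5}$$

To see this, add the actions in order of identifier and apply Lemma 1. The earlier actions of $i$'s in-neighbors all lie in $V_{Q_i}$.

### B. Guarantee of the Coloring

Inequality (5) shows that cautious gains are realized, up to COIN. We now show that the coloring keeps them from being too small.

**Lemma 2 (Smoothing).** *Let $\psi:2^\Omega\to\mathbb R_{\ge0}$ be non-increasing and supermodular. Let $X_u$ contain each element of $\Omega$ independently with probability $u\in(0,1)$. Then*

$$\sum_{x\in\Omega}\mathbb E\big[\psi(X_u)-\psi(X_u\cup\{x\})\big]\le\frac2u\,\mathbb E\,\psi(X_{u/2}).$$

*Proof.* Let $v(u)=\mathbb E\,\psi(X_u)$. Then $-v'(u)=\sum_x\mathbb E[\psi(X_u\setminus\{x\})-\psi(X_u\cup\{x\})]$. This is at least the left-hand side, and it is non-increasing in $u$ by supermodularity. Hence $-\frac u2v'(u)\le v(u/2)-v(u)\le v(u/2)$. ∎

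**Lemma 3 (Smoothed Defect).** *Let $D_i=\mathbb E\,\partial_i(Q_i\mid R)$. After COLOR, $\sum_iD_i\le\delta W$.*

*Proof.* For each $y$, the hash $\chi^0_y$ splits $N$ into at most $M_0$ parts. Applying (4) to each part gives

$$\sum_i\rho_i\le M_0W.\tag{6}$$

Fix $i$, and let $B^y$ denote its final sets. Stage $s$ has at most $1/\theta_s$ updates. Each adds a given agent $j$ to at most a fraction $2/M_s\le2\theta_s^2$ of the sets. By (3),

$$\Pr_y[j\in B^y]\le\frac2{M_0}+2\sum_s\theta_s\le\frac3{M_0}.\tag{7}$$

When step 3(b) stops, averaging its test over $\sigma$ shows that the mean of $\partial_i(K^z\mid B^y)$ over independent uniform $y,z$ is at most $\theta_s\rho_i$. The chosen $z$ therefore has $\mathbb E_y\partial_i(K^z\mid B^y)\le\theta_s\rho_i$. This remains true when the sets $B^y$ later grow.

Every $j\in Q_i$ starts with a color different from $i$'s. In a stage where their colors become equal, $j$ belongs to the set $K^z$ that $i$ chose. So the chosen sets cover $Q_i$, and subadditivity gives

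$$\mathbb E_y\partial_i(Q_i\mid B^y)\le\rho_i\sum_s\theta_s\le\frac{\delta\rho_i}{2M_0}.\tag{8}$$

For all $y$ and $R$,

$$\partial_i(Q_i\mid R)\le\partial_i(B^y\mid R)+\partial_i(Q_i\mid R\cup B^y)\le\sum_{j\in B^y}\partial_i(\{j\}\mid R)+\partial_i(Q_i\mid B^y).$$

Take expectations, and use (7), (8) and Lemma 2:

$$D_i\le\frac3{M_0}\cdot\frac2p\,\mathbb E\,U_i(R_{p/2})+\frac{\delta\rho_i}{2M_0}.$$

The value $U_i(T)$ does not depend on whether $i\in T$. So (4) gives $\sum_i\mathbb E\,U_i(R_{p/2})\le2W/p$. With (6),

$$\sum_iD_i\le\frac{12W}{M_0p^2}+\frac{\delta W}2\le\delta W.\qquad∎$$

Let $P$ contain each $V_\Gamma$ independently with probability $t$, and put $\hat f(Y)=\mathbb E\,f(Y\cup P)$. The function $\hat f$ is non-decreasing and submodular, and $\hat f\ge f$. Expanding each class in order of identifier gives

$$\hat f(Y)-f(Y)\le t\sum_\Gamma f(V_\Gamma\mid Y)\le t\sum_i\sum_{a\in V_i}g_i(a\mid Y).\tag{9}$$

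**Theorem 1 (Classes Act as Single Agents).** *There are numbers $J_\Gamma\ge0$, with $\sum_\Gamma J_\Gamma+\sum_iD_i\le2\zeta$, such that for every class $\Gamma$, every $A\subseteq V_\Gamma$ and every $Y\subseteq V$,*

$$\hat f(A\mid Y)\le J_\Gamma+\sum_{i\in\Gamma}\ \sum_{a\in A\cap V_i}\big[\mathbb E\,g_i(a\mid Y\cup P)+D_i\big].\tag{10}$$

*Proof.* Fix $a\in V_i$ and $Z\subseteq V$, and let $Z'=(Z\setminus V_{N_i^c})\cup V_{R\cap N_i^<}$. Then

$$\begin{aligned}g_i(a\mid Z)&\ge f(a\mid Z'\cup V_{Q_i})\\&=f(a\mid Z')-I(a;V_{Q_i}\mid Z')\\&\ge f(a\mid Z\cup V_R)-\partial_i(Q_i\mid R).\end{aligned}\tag{11}$$

The last step uses $I(a;V_{Q_i}\mid Z')\le I(V_i;V_{Q_i}\mid V_{R\cap N_i^<})$. This is where 2nd-order submodularity makes one coloring valid for every $Z$. Also,

$$\begin{aligned}f(A\mid Y\cup P)&=f(A\mid Y\cup P\cup V_R)+I(A;V_R\mid Y\cup P)\\&\le\sum_{a\in A}f(a\mid Y\cup P\cup V_R)+I(V_\Gamma;V_R\mid P).\end{aligned}$$

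Apply (11) with $Z=Y\cup P$ and take expectations. This proves (10) with $J_\Gamma=\mathbb E\,I(V_\Gamma;V_R\mid P)$.

It remains to bound $\sum_\Gamma J_\Gamma$. Let $T\subseteq N$ contain each class independently with probability $t/2$. By the symmetry of $I$, and Lemma 2 with $\Omega$ the set of classes,

$$\sum_\Gamma J_\Gamma=\sum_\Gamma\mathbb E\big[f(V_R\mid P)-f(V_R\mid P\cup V_\Gamma)\big]\le\frac2t\,\mathbb E\,f(V_R\mid V_T).\tag{12}$$

Adding the agents of $R$ in order of identifier gives $f(V_R\mid V_T)\le\sum_{i\in R}U_i(T\cup R)$. Furthermore,

$$U_i(T\cup R)=U_i(T\cup R\cup Q_i)+\partial_i(Q_i\mid T\cup R)\le U_i(T\cup Q_i)+\partial_i(Q_i\mid R).$$

The right-hand side is independent of the event $i\in R$. Hence

$$\mathbb E\,f(V_R\mid V_T)\le p\sum_i\big[\mathbb E\,U_i(T\cup Q_i)+D_i\big].$$

Now $U_i(T\cup Q_i)$ does not depend on whether $T$ contains $i$'s class, and it equals $U_i(T)$ when $T$ does. Therefore, by (4),

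$$\frac t2\sum_i\mathbb E\,U_i(T\cup Q_i)=\mathbb E\sum_{i\in T}U_i(T)\le W.$$

With Lemma 3, we get $\mathbb E\,f(V_R\mid V_T)\le3pW/t$. So (12) gives $\sum_\Gamma J_\Gamma\le6pW/t^2=\delta W$. Finally, $2\delta W\le2\zeta$. ∎

**Corollary 1.** *For every random set $Y\subseteq V$,*

$$\sum_i\max_{a\in V_i}\mathbb E\,g_i(a\mid Y)\ge\mathrm{OPT}-\mathbb E\,f(Y)-3\zeta.$$

*Proof.* Call the left-hand side $X$, and let $O$ be an optimal solution. By (9) and (10),

$$\mathrm{OPT}\le\mathbb E\,\hat f(Y)+\sum_\Gamma\mathbb E\,\hat f(O\cap V_\Gamma\mid Y)\le\mathbb E\,f(Y)+tmX+X+2\zeta.$$

If $X\ge\mathrm{OPT}$, the claim is immediate. Otherwise $tmX=X/\ell^2\le\zeta$. ∎

### C. Approximation Guarantees

**Theorem 2 (Approximation Performance).** *On every directed network, the outputs of CDG and CDG+ satisfy*

$$f(S^{\mathrm{CDG}})\ge\tfrac12(\mathrm{OPT}-C)-\epsilon\,\mathrm{OPT},$$

$$f(S^{\mathrm{CDG+}})\ge(1-1/e-\epsilon)\,\mathrm{OPT}-4C.$$

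*Proof.* Both bounds are trivial if $C>\mathrm{OPT}$. So assume $C\le\mathrm{OPT}$, which gives $10\zeta\le\epsilon\,\mathrm{OPT}$. In each sweep, $x_i$ denotes the maximum computed by agent $i$.

**CDG.** Let $S$ be the output. Summing (5) over the classes gives $f(S)\ge\sum_ix_i-C$. Since $x_i\ge\max_ag_i(a\mid S)$, Corollary 1 gives $\sum_ix_i\ge\mathrm{OPT}-f(S)-3\zeta$. The first bound follows.

**CDG+, Phase 1.** Let $Y_r$ be the random set after sweep $r$, and let $F_r=\mathbb E\,f(Y_r)$, with $F_0=0$.

Suppose a class changes $Y$ to $Y'$ in sweep $r$ by choosing the pairs $(a_i,k_i)$. For every outcome of $\xi$, inequality (5) gives

$$f(Y')-f(Y)\ge\sum_{i\in\Gamma}\xi_{r,k_i}\big[g_i(a_i\mid Y)-\omega_{a_i}(Y')\big].$$

Condition on $\xi_{r,k_i}=1$. The expectation of $g_i(a_i\mid Y)$ is then $x_i$. Each agent has at most $1+(r-1)/\ell\le2$ actions in $Y'$ in expectation, so Lemma 1 bounds the expectation of $\omega_{a_i}(Y')$ by $3\,\mathrm{coin}_i$. Summing over the classes,

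$$\ell(F_r-F_{r-1})\ge\sum_ix_i-3C.\tag{13}$$

From here on, $G_{r,k}$ denotes the completed bundle. Let $\kappa$ be uniform in $\{1,\dots,\ell\}$ and independent of $\xi$. Bundles only grow, so $x_i\ge\max_a\mathbb E\,g_i(a\mid Y_r\cup G_{r,\kappa})$. Adding the bundles of sweep $r$ to $Y_{r-1}$ one at a time shows

$$F_r-F_{r-1}\ge\frac1\ell\sum_k\mathbb E\,f(G_{r,k}\mid Y_r)=\mathbb E\,f(Y_r\cup G_{r,\kappa})-F_r.$$

Corollary 1 therefore gives $\sum_ix_i\ge\mathrm{OPT}-2F_r+F_{r-1}-3\zeta$. With $\Lambda=\mathrm{OPT}-3C-3\zeta$, inequality (13) yields

$$(\ell+2)(F_r-F_{r-1})\ge\Lambda-F_{r-1}.$$

If $\Lambda\ge0$, it follows that $F_\ell\ge(1-e^{-\ell/(\ell+2)})\Lambda\ge(1-1/e-2/\ell)\Lambda$. If $\Lambda<0$, we use $F_\ell\ge0$. In both cases,

$$F_\ell\ge(1-1/e)(\mathrm{OPT}-3C)-4\zeta.\tag{14}$$

**Phase 2.** Discarding actions increases neither the optimum nor any $\mathrm{coin}_i$. So the preceding results apply to the reduced instance with the original $C$ and $\zeta$ as error bounds. Now $t=\ell^{-3}$, and $\hat f$ refers to the new coloring.

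Consider the turn of a class $\Gamma$. Let $Z=Y_\ell\cap V_\Gamma$, and let $S_\Gamma$ be the class's selections. The current random solution changes from $H\cup Z$ to $H\cup S_\Gamma$.

Let $\tilde Z$ be a copy of $Z$ independent of $H$. We claim that

$$\mathbb E\,\hat f(H\cup Z)\le\mathbb E\,\hat f(H\cup\tilde Z).\tag{15}$$

To prove this, give $Z$ its own copy of the variables $\xi_{r,k}$, one at a time. Suppose a variable switches on a set $X$ in $Z$ and a set $X'$ in $H$. Fix all the other variables, and let $E$ be the set present when this variable is zero. Duplicating it changes the expectation by

$$\frac1\ell\Big(1-\frac1\ell\Big)\big[\hat f(X\mid E)-\hat f(X\mid E\cup X')\big]\ge0.$$

This proves (15).

Since $\mathbb E|\tilde Z\cap V_i|\le1$, Theorem 1 and (15) give

$$\mathbb E\,\hat f(H\cup Z)\le\mathbb E\,\hat f(H)+J_\Gamma+\sum_{i\in\Gamma}(x_i+D_i).$$

Each agent has at most $1+\ell^{-2}$ actions in $H\cup S_\Gamma\cup P$ in expectation. By (5) and Lemma 1,

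$$\mathbb E\,\hat f(H\cup S_\Gamma)\ge\mathbb E\,\hat f(H)+\sum_{i\in\Gamma}\big[x_i-(2+\ell^{-2})\,\mathrm{coin}_i\big].$$

Subtract these inequalities and sum over the classes. Since $\mathbb E\,\hat f(Y_\ell)\ge F_\ell$,

$$\hat f(S)\ge F_\ell-2C-3\zeta.\tag{16}$$

**Phase 3.** Let $T$ be the set of agents that switch, and let $S'$ be the output. Lemma 1 gives $\sum_i\pi_i\le f(S)+C\le\ell\zeta$.

The final set $A$ is feasible, and removing $S$ from the conditioning can only increase a gain. So (5) gives $\sum_{i\in T}x_i\le f(A)+C\le\ell\zeta$. The switching rule now implies

$$\sum_{i\in T}\pi_i\le\zeta,\qquad\sum_{i\in N}x_i\le\ell\zeta+\ell^2\zeta\le2\ell^2\zeta.$$

Adding the abandoned actions to $S'$ in order of identifier shows $f(S\cup A)-f(S')\le\sum_{i\in T}\pi_i\le\zeta$. By (9), $\hat f(S\cup A)-f(S\cup A)\le t\ell\sum_ix_i\le2\zeta$. Hence

$$f(S')\ge\hat f(S)-3\zeta.\tag{17}$$

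Combining (14), (16) and (17) gives $f(S')\ge(1-1/e)\mathrm{OPT}-(5-3/e)C-10\zeta$. Since $5-3/e<4$, the second bound follows. ∎

**Remark 2 (Optimal Coefficient).** CDG+ runs in polynomial time for fixed $\epsilon$. Maximum coverage is a special case of (1) on a complete network, where $C=0$. So no polynomial-time algorithm improves on $1-1/e$ for all $m$, unless P = NP [5].

## VI. Lower Bounds in Image Covering and Beyond

### A. Communication Rounds

**Theorem 3 (Round Lower Bounds).** *Consider deterministic algorithms on coverage instances with $C=0$.*

1. *For fixed $m\ge2$ and $\alpha>1/m$, ratio $\alpha$ requires $\Omega(\log^* n)$ rounds, even with unbounded messages.*
2. *Under Assumption 1, any ratio above $(m-1)/n$ requires at least $m-1$ rounds.*

*Proof of part 1.* We use a Ramsey argument of the kind in [20]. Place the agents on a ring $\mathbb Z_n$, and let the points to be covered be $\mathbb Z_n\times\{1,\dots,m\}$. Action $k$ at position $u$ covers $\{u,\dots,u+m-1\}\times\{k\}$. An action is named by its agent's identifier and its index $k$.

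Link agents at distance less than $m$ in both directions, so that $C=0$. Assigning indices cyclically shows $\mathrm{OPT}\ge m(n-m)$.

After $\tau$ rounds, the index that an agent outputs is a fixed function of the sequence of identifiers within ring distance $r=(m-1)(\tau+1)$. Color each $(2r+1)$-subset of $N$ by this function's value on its increasing arrangement.

Fix $\eta>0$ with $1+2\eta<\alpha m$, and let $h=\lceil(2r+1)m/\eta\rceil$. By the hypergraph Ramsey theorem [21], there is a number $n_0$, with $\log^* n_0=O(r+\log^*(hm))$, such that any $n_0$ identifiers contain $h$ whose $(2r+1)$-subsets all have one color.

Extract disjoint such sets until fewer than $n_0$ identifiers remain. Place each set on consecutive positions, in increasing order. In each block, all but at most $2r$ agents choose the same index. So a block covers at most $h+m+2rm\le(1+\eta)h$ points.

If $\tau\le c\log^* n$ for a small constant $c=c(m,\alpha)>0$, then $mn_0\le\eta n$ for large $n$. The output then has value at most $(1+2\eta)n<\alpha\,\mathrm{OPT}$. ∎

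*Proof of part 2.* Take a complete network with $m$ actions per agent, and an algorithm with $\tau\le m-2$ rounds. Each action will cover exactly one point, which we assign while simulating the algorithm.

An action first broadcast in round $r$ covers a common point $e_r$. An output action that was never broadcast covers $e_{\tau+1}$. Every other action covers a private point. During the simulation, evaluations are answered as if all actions not yet broadcast were private.

These answers agree with the final function. After $r$ rounds, an evaluation by agent $i$ involves only actions already broadcast and $i$'s own actions. Among these, each $e_{r'}$ with $r'>r$ is covered at most once, so it behaves as a private point.

Each agent retains a private action, so $\mathrm{OPT}=n$. The output covers at most $\tau+1\le m-1$ points. ∎

For $\epsilon<1/6$, both guarantees of Theorem 2 exceed $\mathrm{OPT}/3$ when $C=0$. Apply part 1 with three actions, together with part 2. This shows that either guarantee requires $\Omega(m+\log^* n)$ rounds whenever $3\le m\le n/3$.

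### B. The Role of 2nd-order Submodularity

Extending RAG's results to all submodular functions is proposed as future work in [1]. Any such extension must involve more than $\mathrm{OPT}$ and $C$.

**Proposition 4.** *For general non-decreasing submodular $f$, every algorithm has ratio $O(n^{-1/4})$ on some instance with $C=0$, whenever $n$ is a square. This holds even with randomness and unlimited rounds.*

*Proof.* Let $n=k^2$ and $m=\lceil\sqrt k\rceil$. The network consists of $k$ disjoint cliques of $k$ agents. Take linearly independent vectors $y_{j,h}$, $z_c$ and $w_i$, for $j,c\le k$, $h\le m$ and $i\le n$.

Suppose agent $i$ is the $j$-th member of clique $c$. One of its actions, with an independent uniformly random index, is the vector $w_i$. Each other action $h$ is the vector $y_{j,h}+z_c$. Let $f$ be the rank.

No action lies in the span of the other cliques' actions, so $C=0$. The vectors $w_i$ give $\mathrm{OPT}=n$.

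All actions within a clique are linearly independent, so evaluations reveal nothing about the random indices. Thus $n/m$ agents select their $w_i$ in expectation. All other actions lie in a space of dimension $(m+1)k$. The expected ratio is at most $1/m+(m+1)/k=O(n^{-1/4})$. ∎

## VII. Conclusion

**Summary.** For fixed $m\ge3$ and $\epsilon<1/6$, deterministic resource-aware coordination takes $\Theta(\log^* n)$ rounds in the worst case. This holds both for RAG's guarantee, up to $\epsilon\,\mathrm{OPT}$, and for the coefficient $1-1/e-\epsilon$ with a constant multiple of COIN. The upper bounds hold on every directed network and do not depend on its degree or diameter.

**Future Work.** We do not know whether $(1-1/e-\epsilon)(\mathrm{OPT}-C)$ is attainable deterministically with these resources. The optimal dependence on $m$ lies between linear and polynomial. Our results are theoretical, and use on robots would require a coloring with much smaller constants.
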